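# Semiparametric sensitivity analysis: which tilts survive a wrong outcome model?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tilting models identify the average causal effect at each value of a sensitivity parameter, but the one-step estimator of Nabi et al. (2024) needs a correct model for the conditional outcome distribution. We ask when an error in that model can only make the analysis more cautious. At a single parameter value, we find all smooth tilts with this property. For exponential and tail-preserving tilts averaged over a prior, we find all such pairs of tilting function and prior; there are exactly two nontrivial families. For the remaining analyses, no uniformly valid confidence bound is consistent at every law, even with a known propensity score. We then consider the hyperbolic tilt, proportional to $1/(1-\gamma y)$, and the usual exponential tilt under a prior with bounded nonincreasing density. Their one-sided Wald bounds are uniformly valid whenever the propensity score is estimated faster than $n^{-1/4}$, with no accuracy or stability condition on the outcome estimator. This rate is sharp, and no other smooth tilt attains it at a single parameter value.

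**KEYWORDS:** causal inference; exponential tilting; influence function; model misspecification; one-sided inference.

## 1 INTRODUCTION

Let $Y(1)$ and $Y(0)$ be bounded potential outcomes under a binary treatment $T$. We observe $n$ independent copies of $Z=(X,T,Y)$, where $X$ contains the measured covariates and $Y=Y(T)$. Our target is the average causal effect (ACE), $\mathbb E[Y(1)-Y(0)]$. When some confounders are unmeasured, the distribution of $Y(t)$ among individuals with $T=1-t$ must be supplied by assumption. Nabi et al. (2024) obtain it by tilting the distribution among comparable individuals with $T=t$, with a sensitivity parameter $\gamma$ setting the strength of the tilt.

Their estimator uses one fitted outcome distribution for all values of $\gamma$. This separates model checking from the choice of $\gamma$. The cost, as they point out, is that a correct propensity score does not repair a wrong outcome model.

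In a sensitivity analysis, the direction of the resulting error matters. Consider their study of maternal smoking and birth weight, where the estimated effect is negative. An upward error makes the finding look more fragile than it is, whereas a downward error gives false reassurance. We therefore ask: for which tilts can a wrong outcome model never give false reassurance? Since one fit produces the whole sensitivity curve, we also ask whether errors at different values of $\gamma$ are linked, so that an average along the curve can be safe when its individual points are not.

Section 2 reviews related work, and Section 3 sets out the model. Section 4 answers both questions. Section 5 develops inference with an estimated propensity score and gives lower bounds for all procedures. Section 6 illustrates the results, and Section 7 discusses their limits. Proofs are in the appendices.

## 2 PRIOR WORK ON ROBUSTNESS IN SENSITIVITY ANALYSIS

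### 2.1 Set identification

Conservative behavior under misspecification is known for bounds defined by optimization. Dorn and Guo (2023) and Dorn et al. (2021) established it in the marginal sensitivity model, Jin et al. (2022) under divergence constraints, and Ji et al. (2026) for optimal transport bounds. In each case, a wrong nuisance estimate still gives a feasible dual solution. Zhang and Janson (2020) used a similar device for variable importance. Lemma 1 below restates this supporting-hyperplane idea for tilts.

With an estimated propensity score, these guarantees need further conditions. The Wald bounds of Dorn et al. (2021) require rates for both the propensity score and a transformed-outcome regression. Ji et al. (2026) require a product rate or a separate condition on the size of the conservative bias. Tan (2022) allows wrong outcome models but uses a correct logistic propensity model. For our estimands, Theorem 3 needs only a mean-square rate for an otherwise arbitrary propensity estimator.

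### 2.2 Point identification

Exponential tilts were studied by Robins et al. (2000) and Franks et al. (2020), and priors on their parameter by Scharfstein et al. (2003). Rotnitzky et al. (2021) showed that the one-step bias is a product of two errors. Both involve the outcome distribution, and the product can have either sign. To our knowledge, the tilts and priors that force a sign have not been determined.

We borrow several ideas. Goovaerts et al. (2004) related unimodal mixtures of exponentially tilted means to mixtures of log moment generating functions. That relation underlies the sufficiency of case (i) in Theorem 2. Kolotilin et al. (2023) showed that functionals defined through one moment condition are generically not concave, using splittings along the level sets of that condition. Our classification finds the exceptions among tilts. Our lower bounds use the random-sign technique found in Robins and Ritov (1997) and Barber (2020), with unstructured neighborhoods as in Balakrishnan et al. (2023).

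## 3 SENSITIVITY ANALYSIS MODEL AND IDENTIFICATION

### 3.1 Notation

Rescale the outcome to $[0,1]$. We study upper bounds for $\mathbb E[Y(t)]$ in one arm $t$. Lower bounds follow on replacing $Y$ by $1-Y$.

Let $R=I(T=t)$, $\pi(x)=P(R=1\mid X=x)$ and $w=(1-\pi)/\pi$. Let $F_x$ be the distribution of $Y$ given $R=1$ and $X=x$. A working law $\widetilde P$ consists of a propensity score $\widetilde\pi$ and probability distributions $\widetilde F_x$ on $[0,1]$. True and working propensity scores lie in $[\kappa,1-\kappa]$ for a fixed $\kappa>0$.

We write $Ff=\int f\,dF$, so that $Fy$ is the mean of $F$. We say $F$ has *full support* if its support is $[0,1]$. The $L_2(P)$ norm is $\|\cdot\|$.

### 3.2 Model

At a given value of the sensitivity parameter, Nabi et al. (2024) assume

$$dP\{Y(t)\le y\mid T=1-t,X=x\}=q\{y,h(F_x)\}\,dF_x(y), \tag{1}$$

where the scalar $h(F)$ solves $Fq(\cdot,h)=1$. As in their application, we let $q$ depend on $x$ only through $h$. Primes on $q$ denote derivatives in $h$.

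We call the tilt *smooth* if:

1. $h$ ranges over an open interval, $q$, $q'$ and $q''$ are jointly continuous, and $q'>0$;
2. for every $F$, the root $h(F)$ exists and $q\{\cdot,h(F)\}\ge0$.

The main examples are

$$q_\gamma(y,h)=1-a(y)+a(y)e^{\gamma s(y)}h, \tag{2}$$

where $a:[0,1]\to(0,1]$ is continuous and $s$ is continuous and nonconstant. The choice $a\equiv1$ gives the model of Franks et al. (2020). Taking $a$ near zero in both tails gives the tail-preserving tilt of Nabi et al. (2024, equation 5).

### 3.3 Identification

Let $m(F)=F[y\,q\{y,h(F)\}]$ be the tilted mean. An *analysis* is one of the following:

1. a smooth tilt at a single parameter value, in which case we put $\Psi=m$;
2. a family (2) with a compactly supported prior $\nu$ on $\gamma$, in which case we put $\Psi=\int m_\gamma\,\nu(d\gamma)$.

The identified value of $\mathbb E[Y(t)]$, or its prior mean, is

$$\psi(P)=\mathbb E[RY+(1-R)\Psi(F_X)].$$

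Evaluating $q$ and $q'$ at $h(F)$, define

$$\lambda=\frac{F(yq')}{Fq'},\qquad \dot m(y;F)=(y-\lambda)q+\lambda-m(F).$$

Let $\dot\Psi$ be $\dot m$ or its prior average. By Theorem 1 of Nabi et al. (2024), the efficient influence function is $V(P)-\psi(P)$, where

$$V(\widetilde P)=RY+R\,\widetilde w(X)\,\dot\Psi(Y;\widetilde F_X)+(1-R)\Psi(\widetilde F_X).$$

The bias of the one-step estimator at a fixed working law is $\mathrm{Rem}(\widetilde P,P)=\mathbb E[V(\widetilde P)]-\psi(P)$.

## 4 CLASSIFICATION

We call an analysis *protected* if $\mathrm{Rem}(\widetilde P,P)\ge0$ for all $P$ and $\widetilde P$ with $\widetilde\pi=\pi$.

**Lemma 1** *The following are equivalent: the analysis is protected; $\Psi$ is concave; every $F$ satisfies*

$$\frac{d^2}{d\theta^2}\Psi\{(1+\theta f)F\}\Big|_{\theta=0}\le0\quad\text{for all bounded }f\text{ with }Ff=0. \tag{3}$$

**Proof.** See Appendix A. □

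### 4.1 A single parameter value

**Theorem 1** ***Protected Tilts.*** *A smooth tilt is protected if and only if either $q\{\cdot,h(F)\}\equiv1$, or there is a positive continuous function $A$ such that, for every $F$,*

$$q\{y,h(F)\}=1+A(y)\left\{y-\frac{F(Ay)}{FA}\right\}. \tag{4}$$

**Proof.** See Appendix A. □

The choice $A(y)=\gamma/(1-\gamma y)$ gives the *hyperbolic tilt*

$$q\propto\frac1{1-\gamma y},\qquad 0<\gamma<1. \tag{5}$$

These weights have the form used in empirical likelihood (Owen, 1988). By Bayes' rule, (5) says that the odds of $T=t$, given $X$ and $Y(t)=y$, are proportional to $1-\gamma y$. It agrees with the usual tilt $e^{\gamma y}$ to first order in $\gamma$.

### 4.2 Averages along the sensitivity curve

Replacing $(s,\gamma)$ by $(c_0+c_1s,\gamma/c_1)$, with $c_1\neq0$, does not change an analysis based on (2). We call this a reparameterization. The point mass $\delta_0$ is the prior of no unmeasured confounding.

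**Theorem 2** ***Protected Priors.*** *In Model (2), let $\nu\ne\delta_0$. The analysis is protected if and only if, after a reparameterization, one of the following holds.*

*(i) $s(y)=y$, the prior is carried by $[0,\infty)$, and its restriction to $(0,\infty)$ has a nonincreasing density.*

*(ii) $s(y)=-\log(b-y)$ for some $b>1$, the prior is carried by $\{0,1,\dots,N\}$ for some $N$, and*

$$\sum_{j=1}^N\nu\{j\}\,z_j(z_j-z_{j-1})\ge0\quad\text{for all }z_1,\dots,z_N\in\mathbb R,\text{ with }z_0=0. \tag{6}$$

*If (i) fails, and (ii) fails even when (6) is dropped, then (3) fails at every $F$ with full support.*

**Proof.** See Appendix B. □

The weight $a$ plays no role in the answer. The function $s$ is assumed only to be continuous. The main step of the proof shows that (3), at a single $F$ with full support, forces $s$ to have an inverse that extends to an entire function.

Condition (6) holds when $\nu\{1\}\ge\dots\ge\nu\{N\}$, because $2z_j(z_j-z_{j-1})\ge z_j^2-z_{j-1}^2$. The case $a\equiv1$, $\nu=\delta_1$ is the hyperbolic tilt.

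**Remark 1** Case (i) reflects an exact identity. For $q\propto e^{\gamma y}$, put

$$M_\gamma=F_Xe^{\gamma y},\qquad u_\gamma=\frac{\widetilde w\,M_\gamma}{w\,\widetilde M_\gamma},\qquad D(\gamma)=\mathbb E[(1-\pi)(u_\gamma-1-\log u_\gamma)]\ge0.$$

Appendix C shows that the bias $\mathrm{Rem}_\gamma$ at parameter value $\gamma$ satisfies

$$\int_0^\Gamma\mathrm{Rem}_\gamma(\widetilde P,P)\,d\gamma=D(\Gamma)-D(0). \tag{7}$$

The term $D(0)$ is quadratic in the propensity error and does not involve the outcome model. With a correct propensity score, any area by which the estimated curve falls below the true curve has therefore been offset at smaller values of $\gamma$. The identity depends on using one fitted distribution for all $\gamma$.

## 5 INFERENCE

### 5.1 Estimation of $\mathbb E[Y(t)]$

Split the sample into a fixed number $K$ of equal folds, and let $\widehat P^{(-k)}$ be fitted outside fold $k$. Give each observation in fold $k$ the score $V(\widehat P^{(-k)})$. Let $\widehat\psi$ be the mean score and $\widehat\sigma^2$ the average of the within-fold sample variances. Define

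$$\widehat U=\widehat\psi+z_{1-\alpha}\widehat\sigma/\sqrt n,$$

where $z_{1-\alpha}$ is the standard normal quantile. This is the split sample procedure of Nabi et al. (2024), with scores averaged over $\nu$ when there is a prior. We omit their truncation step because our scores are bounded. Let $U^*$ be the oracle bound, computed from $V(P)$.

We consider three analyses.

- **(H)** The hyperbolic tilt (5) at a fixed $\gamma$.
- **(E)** The tilt $q\propto e^{\gamma y}$, with a prior that has a bounded nonincreasing density on an interval $[0,L]$.
- **(S)** The same tilt with a spike-and-slab prior $p_0\delta_0+(1-p_0)\nu_1$, where $0<p_0<1$. Here $\nu_1$ is as in (E), and on some interval $J$ its density has derivative at most $-c<0$.

**Theorem 3** ***Validity Without an Outcome Model.*** *Let $P$ vary with $n$, with the variance of $V(P)$ bounded away from zero. Put $\widehat\epsilon=\max_k\|\widehat\pi^{(-k)}-\pi\|$. In cases (H) and (E), assume $\widehat\epsilon=o_P(n^{-1/4})$. In case (S), assume $\widehat\epsilon=O_P(n^{-r})$ for some $r>1/4$. Then, for arbitrary outcome estimators,*

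$$\widehat U\ge U^*-o_P(n^{-1/2})\qquad\text{and}\qquad\liminf_nP\{\psi(P)\le\widehat U\}\ge1-\alpha.$$

*If also $\big\|\sup_y|\widehat F^{(-k)}_X(y)-F_X(y)|\big\|=o_P(n^{-1/4})$ for each $k$, then $\widehat U=U^*+o_P(n^{-1/2})$.*

*The same conclusions hold for the ACE, written as $\mathbb E[Y(1)]+\mathbb E[1-Y(0)]-1$, when each of the two means is analyzed by (H), (E) or (S) and their scores are added.*

**Proof.** See Appendix C. □

The outcome estimators need not converge to any limit. The $n^{-2/5}$ rate of the additive propensity model used by Nabi et al. (2024) suffices in all three cases. For one-sided inference, their single-index outcome model then affects only the tightness of the bound.

**Remark 2** Suppose both arms use (H) with a common $\gamma$, and the ACE equals zero at $\gamma^*\in(0,1)$. Define the estimated tipping point $\widehat\gamma=\inf\{\gamma:\widehat U(\gamma)\ge0\}$. The event $\widehat\gamma>\gamma^*$ implies $\widehat U(\gamma^*)<0$, so its limiting probability is at most $\alpha$.

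**Remark 3** On $\{0,1\}$, the tilt $e^{\gamma y}$ coincides with (5) at parameter $1-e^{-\gamma}$. For binary outcomes and binary working distributions, Theorem 3 therefore covers the usual analysis at every fixed $\gamma>0$.

### 5.2 Limits for all procedures

Fix $P$, and suppose that the distribution of $X$ has no atoms. Let $\mathcal P(\epsilon)$ contain every law with the same covariate distribution and a propensity score uniformly within $\epsilon$ of $\pi$. Outcome distributions are unrestricted. Given $\epsilon_n\to0$, possibly with $\epsilon_n\equiv0$, call a sequence of statistics $U_n$ *honest* if

$$\liminf_n\inf_{P'\in\mathcal P(\epsilon_n)}P'\{\psi(P')\le U_n\}\ge1-\alpha.$$

The statistics may be designed with $P$ in mind.

**Theorem 4** ***Lower Bounds.*** *In each case below, there is $c>0$ such that every honest sequence satisfies*

$$\liminf_nP\{U_n\ge\psi(P)+c\,\Delta_n\}\ge1-\alpha.$$

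*(a) $\Delta_n=1$, if (3) fails at $F_X$ with positive probability.*

*(b) $\Delta_n=\epsilon_n$, for a smooth tilt at a single parameter value, if with positive probability $F_X$ has full support and $q\{\cdot,h(F_X)\}$ is not proportional to $1/(b-y)$ for any $b$.*

*(c) $\Delta_n=\epsilon_n^2$, in cases (H), (E) and (S), if $F_X$ is nondegenerate with positive probability.*

**Proof.** See Appendix D. □

By (a), changing the estimator cannot rescue an unprotected analysis. By (c), an honest bound can match the oracle only if $\epsilon_n=o(n^{-1/4})$.

Part (b) singles out the hyperbolic tilt. If (4) is proportional to $1/(b-y)$ at one $F$, evaluating it at $y=F(Ay)/FA$ fixes the constant and gives $A(y)=1/(b-y)$. Positivity of $A$ then gives $b>1$. Hence every smooth tilt other than (5) loses at least order $\epsilon_n$ at some law. This includes the analysis with no unmeasured confounding.

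**Remark 4** The decrease required in (S) cannot be dropped. With a uniform slab on $[0,L]$, $\Psi$ is affine in every direction $f$ orthogonal to $1$ and $e^{Ly}$, with slope $p_0F(fy)$. The proof of (b) then gives a loss of order $\epsilon_n$.

## 6 ILLUSTRATION

Take $\pi=\widetilde\pi=1/2$ and no covariates. Let $F$ be uniform on $\{0,1\}$ and let $\widetilde F$ be the point mass at $3/4$. For $q\propto e^{\gamma y}$,

$$\mathrm{Rem}_\gamma=\frac12\left\{\frac{1+e^\gamma}{2e^{3\gamma/4}}-1\right\}\left\{\frac{e^\gamma}{1+e^\gamma}-\frac34\right\}.$$

The bias is positive for $0<\gamma<\log3$. It is negative from there until the first factor returns to zero, at $\gamma\approx2.44$. By (7), the two signed areas cancel exactly.

In the birth weight analysis of Nabi et al. (2024), $s$ is required to vanish at both tail thresholds. It is therefore not injective, and by Theorem 2 no prior other than $\delta_0$ protects the analysis in either direction. This does not contradict their results, which assume a correct outcome model.

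Nearly matching tails are compatible with protection: take $A$ small in the tails in (4). By Theorem 4(b), the cost is first-order dependence on the propensity error. However, (4) crosses one exactly once. No protected smooth tilt can express the belief that confounding moves mass from both sides toward a central birth weight.

## 7 DISCUSSION

The tilt and the prior determine whether a sensitivity analysis must rely on its outcome model. When subject matter knowledge specifies only a direction of confounding, the hyperbolic tilt removes that reliance for one-sided inference at each parameter value. The usual exponential tilt does so on average, under the priors in (E) and (S).

The guarantees are one-sided and asymptotic, and we have not studied them by simulation. A poor outcome model can give a loose bound. Constants deteriorate as the assumed confounding tends to zero, and may be large in case (S). The hyperbolic tilt can also shift the mean only a limited distance when $F$ has little mass near one. Our lower bounds concern unstructured neighborhoods, so smoothness or parametric assumptions may avoid them. Finally, Theorem 2 settles protection for all compactly supported priors, but we have not found the exact cost of propensity error for every protected prior.

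## APPENDIX A: PROOFS OF LEMMA 1 AND THEOREM 1

**Derivatives.** Consider a segment $F+\theta\eta$ of probability measures. By the implicit function theorem, its normalizer $h_\theta$ is twice continuously differentiable, with derivative $\dot h=-\eta q/Fq'$ at zero. Holding $\lambda$ at its value under $F$, we have

$$m(F+\theta\eta)=\lambda+(F+\theta\eta)\{(y-\lambda)q(y,h_\theta)\}.$$

Since $F\{(y-\lambda)q'\}=0$, the first derivative at zero is $\eta\{(y-\lambda)q\}$. The second is

$$\dot h\,\big[2\eta\{(y-\lambda)q'\}+\dot h\,F\{(y-\lambda)q''\}\big]. \tag{8}$$

In Model (2), the derivatives are jointly continuous in $(\theta,\gamma)$ and may be integrated against $\nu$.

**Proof of Lemma 1.** When $\widetilde\pi=\pi$,

$$\mathrm{Rem}=\mathbb E\big[(1-\pi)\{\Psi(\widetilde F_X)+F_X\dot\Psi(\cdot\,;\widetilde F_X)-\Psi(F_X)\}\big].$$

Here $F\dot\Psi(\cdot\,;\widetilde F)$ is the derivative of $\Psi$ at $\widetilde F$ in the direction $F-\widetilde F$. Protection therefore says that $\Psi$ lies below all its tangents, which is equivalent to concavity.

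Concavity implies (3). Conversely, $F-\widetilde F$ has a bounded density with respect to every interior point of the segment from $\widetilde F$ to $F$. Thus (3) gives concavity along that segment. □

**Proof of Theorem 1.** If $q(\cdot,h)\equiv1$ for some $h$, that $h$ normalizes every $F$. Then $m(F)=Fy$, which is protected. Exclude this case.

Suppose the tilt is protected, and let $F$ have full support. With $\eta=fF$, expression (8) is a product of two linear forms in $f$, the first of which is nonzero. A product of independent linear forms takes both signs, so the second is a multiple of the first. Thus, for some $c$,

$$F\{f(y-\lambda)q'\}=c\,F(fq)\quad\text{whenever }Ff=0.$$

It follows that $(y-\lambda)q'-cq$ is constant almost everywhere. Taking its mean and using continuity gives

$$(y-\lambda)q'(y,h)=c\{q(y,h)-1\},\qquad y\in[0,1]. \tag{9}$$

Since $q'>0$, we have $c\neq0$.

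The normalizers of distributions with full support form an interval, because these distributions form a convex set. The interval is open because $\dot h$ is a nonzero form. On it, the identity $(y-\lambda)/c=(q-1)/q'$ shows that $c$ and $\lambda$ are continuously differentiable functions of $h$ alone.

Put $A(y,h)=q'(y,h)/c(h)$, so that $q-1=A\cdot(y-\lambda)$. Differentiation gives

$$cA=(y-\lambda)\,\partial_hA-A\,\partial_h\lambda.$$

At $y=\lambda$ this yields $c=-\partial_h\lambda$. Hence $(y-\lambda)\partial_hA=0$, and by continuity $A$ does not depend on $h$. Normalization now gives (4) for $F$ with full support. Mixing any other $F$ with a vanishing amount of the uniform distribution extends (4) to all $F$.

The function $A$ is continuous and never zero. Under (4),

$$m(F)=Fy+F(Ay^2)-\{F(Ay)\}^2/FA.$$

This is concave if $A>0$. If $A<0$, it is convex and not affine. Lemma 1 gives both directions of the theorem. □

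## APPENDIX B: PROOF OF THEOREM 2

Let $G_\gamma$ be the probability measure proportional to $ae^{\gamma s}F$, and let $\lambda_\gamma=G_\gamma y$. In Model (2), $q''=0$, and (8) becomes

$$-2(Fa)(G_\gamma f-G_0f)\,\mathrm{Cov}_{G_\gamma}(f,y).$$

This is unchanged by adding a constant to $f$. Hence (3) holds at $F$ if and only if

$$Q(f):=\int(G_\gamma f)\,\mathrm{Cov}_{G_\gamma}(f,y)\,\nu(d\gamma)\ge0\quad\text{for all bounded }f\text{ with }G_0f=0. \tag{10}$$

An atom at zero contributes nothing. Let $\nu^\circ$ be the restriction of $\nu$ to $\mathbb R\setminus\{0\}$, and let $S$ be its support. In Steps 1–4, assume (10) at one $F$ with full support.

**Step 1: A functional identity.** Work in the complex space $L_2(\nu^\circ)$, with norm $|\cdot|_\nu$. Let $\mathcal Gf$ denote the function $\gamma\mapsto G_\gamma f$. Since $\lambda_\gamma\ge0$, (10) implies $\int\mathcal G(yf)\,\mathcal Gf\,d\nu^\circ\ge0$ for real $f$ with $G_0f=0$. Applying this to real and imaginary parts gives, for complex $f$ with $G_0f=0$ and $\operatorname{Re}\zeta>0$,

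$$\operatorname{Re}\int\mathcal G\{(y+\zeta)f\}\,\overline{\mathcal Gf}\,d\nu^\circ\ge(\operatorname{Re}\zeta)\,|\mathcal Gf|_\nu^2.$$

Therefore $|\mathcal G\{(y+\zeta)f\}|_\nu\ge(\operatorname{Re}\zeta)|\mathcal Gf|_\nu$.

For $\phi\in L_2(\nu^\circ)$, the map $\mathcal G\{(y+\zeta)f\}\mapsto\int\phi\,\mathcal Gf\,d\nu^\circ$ is thus a well-defined bounded linear functional on a subspace. By the Riesz theorem, there is $\phi_\zeta$ with $|\phi_\zeta|_\nu\le|\phi|_\nu/\operatorname{Re}\zeta$ such that

$$\int\phi\,\mathcal Gf\,d\nu^\circ=\int\phi_\zeta\,\mathcal G\{(y+\zeta)f\}\,d\nu^\circ\quad\text{whenever }G_0f=0.$$

Define the entire function

$$\widehat\phi(z)=\int\frac{e^{\gamma z}\phi(\gamma)}{G_0e^{\gamma s}}\,\nu^\circ(d\gamma).$$

By Fubini's theorem, $\int\phi\,\mathcal Gf\,d\nu^\circ=G_0\{f\,\widehat\phi(s)\}$. So $\widehat\phi(s)-(y+\zeta)\widehat\phi_\zeta(s)$ integrates to zero against every bounded $f$ with $G_0f=0$, and must be constant almost everywhere. Continuity and full support give

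$$\widehat\phi\{s(y)\}=(y+\zeta)\,\widehat\phi_\zeta\{s(y)\}+c_{\phi,\zeta},\qquad y\in[0,1]. \tag{11}$$

We will use the following fact: if $\widehat\phi$ is constant on the nondegenerate interval $s([0,1])$, then $\phi=0$. Indeed, $\widehat\phi$ is then constant on $\mathbb C$. By uniqueness of Fourier transforms, its defining measure is a multiple of $\delta_0$, and $\nu^\circ$ has no atom at zero.

**Step 2: The inverse of $s$ is entire.** Let $\zeta\to\infty$ through real values. The functions $\zeta\phi_\zeta$ are bounded in norm, so a subsequence converges weakly to some $\phi^*$. Along it, $\zeta\widehat\phi_\zeta\to\widehat{\phi^*}$ and $\widehat\phi_\zeta\to0$ pointwise on $\mathbb C$. By (11), $\widehat\phi-\widehat{\phi^*}$ is constant on $s([0,1])$. Hence $\phi^*=\phi$.

Given $z\in\mathbb C$, the choice $\phi(\gamma)=e^{-\gamma z}$ has $\widehat\phi(z)>0$. Consequently,

$$\text{for every }z\in\mathbb C\text{ there are }\phi,\zeta\text{ with }\widehat\phi_\zeta(z)\ne0. \tag{12}$$

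If $s(y_1)=s(y_2)=z$, then (11) gives $(y_1-y_2)\widehat\phi_\zeta(z)=0$. By (12), $s$ is injective. Let $g$ be its inverse. Solving one nontrivial instance of (11) for $g$ extends it to a meromorphic function on $\mathbb C$. By the identity theorem,

$$\widehat\phi=(g+\zeta)\widehat\phi_\zeta+c_{\phi,\zeta}\quad\text{on }\mathbb C \tag{13}$$

for all $\phi$ and $\zeta$. By (12), $g$ has no poles. Thus $g$ is entire and nonconstant.

**Step 3: Infinite $S$.** Suppose $g(z_1)=g(z_2)=-\zeta$ with $\operatorname{Re}\zeta>0$. By (13), $\widehat\phi(z_1)=\widehat\phi(z_2)$ for every $\phi$. Hence $e^{\gamma z_1}=e^{\gamma z_2}$ on $S$. Since $S$ has an accumulation point, $z_1=z_2$. So $g$ takes each value in the open left half-plane at most once.

By Liouville's theorem, the range of $g$ meets that half-plane. Choose an open disc $B$ that $g$ maps into it. Outside $B$, the function $g$ omits the open set $g(B)$. By the Casorati–Weierstrass theorem, $g$ is a polynomial. A polynomial of degree $d$ takes all but finitely many values at $d$ distinct points, so $d=1$. After reparameterizing, $s(y)=y$.

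Now $\mathrm{Cov}_{G_\gamma}(f,y)=\partial_\gamma G_\gamma f$, and (10) reads

$$\int v\,v'\,d\nu\ge0\quad\text{for }v=\mathcal Gf,\ G_0f=0. \tag{14}$$

These $v$ are dense among the $C^1$ functions vanishing at zero, on any compact interval containing zero. To see this, use full support to approximate any finitely supported signed measure of total mass zero by measures $fG_0$ with $G_0f=0$. The $C^1$ closure of the functions $\gamma\mapsto G_0(fe^{\gamma y})$ then contains $\{(e^{\delta\gamma}-1)/\delta\}^j$ for $j\ge1$ and $0<\delta\le1/j$. Letting $\delta\to0$ gives all polynomials vanishing at zero. Division by the smooth positive function $G_0e^{\gamma y}$ preserves density.

Let $\chi\ge0$ be smooth with compact support in $\mathbb R\setminus\{0\}$. Choose a smooth $\xi$ that vanishes at zero and equals one on the support of $\chi$. Apply (14) to $v=\xi\sqrt{\chi+\delta}$, for which $v^2=\chi+\delta\xi^2$. Letting $\delta\to0$ gives $\int\chi'\,d\nu\ge0$.

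The distributional derivative of $\nu$ is therefore nonpositive away from zero, so $\nu$ has a nonincreasing density on each open half-line. On the negative half-line, this density vanishes near $-\infty$ and hence everywhere. This proves (i).

**Step 4: Finite $S$.** Fix $\zeta=1$. By choosing $\phi_1$ on a basis, we may take $\phi\mapsto\phi_1$ to be linear while preserving (13). This map is injective by the fact at the end of Step 1, and so it is onto. Hence, for each $\gamma\in S$,

$$g(z)e^{\gamma z}\in\operatorname{span}\{e^{\gamma'z}:\gamma'\in S\cup\{0\}\}.$$

Thus $g$ is a nonconstant finite sum of exponentials with real exponents, and each nonzero exponent $c$ satisfies $S+c\subset S\cup\{0\}$. Repeatedly adding $c$ to a point of $S$ must reach zero. Therefore $S=\{-c,-2c,\dots,-Nc\}$.

This determines $c$, so $g(z)=b+b_1e^{cz}$ with real $b$ and $b_1\neq0$. After reparameterizing, $s(y)=-\log|b-y|$ with $b\notin[0,1]$, and $S=\{1,\dots,N\}$.

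For this $s$, we have $(b-y)G_j=(b-\lambda_j)G_{j-1}$, since the two measures are proportional and have equal mass. With $z_j=G_jf$,

$$Q(f)=\sum_{j=1}^N\nu\{j\}(b-\lambda_j)\,z_j(z_j-z_{j-1}). \tag{15}$$

Under full support, $G_0,\dots,G_N$ are linearly independent, so $(z_1,\dots,z_N)$ is arbitrary subject to $z_0=0$. Taking only $z_N$ nonzero gives $b\ge\lambda_N$, and hence $b>1$. Steps 3 and 4 prove the last assertion of the theorem.

If the analysis is protected, (15) is nonnegative for every $F$. Let $F$ approach the point mass at zero through distributions with full support. Then every $\lambda_j\to0$, which gives (6).

**Step 5: Sufficiency.** Let $F$ be arbitrary. In case (i), write the density on $(0,\infty)$ as $\omega\{(\gamma,\infty)\}$ for a positive measure $\omega$. Fubini's theorem gives

$$Q(f)=\tfrac12\int(G_\Gamma f)^2\,\omega(d\Gamma)\ge0.$$

In case (ii), $G_j$ increases with $j$ in likelihood ratio order. So $d_j=b-\lambda_j$ is positive and nonincreasing for $1\le j\le N$. With $d_{N+1}=0$, (15) equals

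$$\sum_{i=1}^N(d_i-d_{i+1})\sum_{j=1}^i\nu\{j\}z_j(z_j-z_{j-1}).$$

Each inner sum is the form (6) at $(z_1,\dots,z_i,0,\dots,0)$, so $Q(f)\ge0$. Lemma 1 completes the proof. □

## APPENDIX C: PROOF OF THEOREM 3

The argument shows that the conservative part of the bias controls every other effect of the outcome model. Constants $C$ depend only on $\kappa$, the analysis and the exponent $\beta$ below.

**Lemma 2** *Let $\beta=1$ in cases (H) and (E), and let $\beta\in(0,1)$ be arbitrary in case (S). Put $\epsilon=\|\widetilde\pi-\pi\|$. There is $\mathcal D=\mathcal D(\widetilde P,P)\ge0$ such that*

$$|\mathrm{Rem}-\mathcal D|\le C\epsilon(\mathcal D+\epsilon^2)^{\beta/2},\qquad\|V(\widetilde P)-V(P)\|\le C(\mathcal D+\epsilon^2)^{\beta/2}. \tag{16}$$

*Moreover, $\mathcal D\le C\epsilon^2+C\big\|\sup_y|\widetilde F_X(y)-F_X(y)|\big\|^2$.*

**Proof.** Put $\rho=\widetilde w/w$. It is bounded away from zero and infinity, and $\|\rho-1\|\le C\epsilon$.

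*Case (H).* Let $b=1/\gamma$ and $H=1/F_X\{(b-y)^{-1}\}\in[b-1,b]$. Then $m(F_X)=b-H$, and

$$V(\widetilde P)=RY+R\rho w\left\{\frac{\widetilde H^2}{b-Y}-\widetilde H\right\}+(1-R)(b-\widetilde H).$$

Taking expectations,

$$\mathrm{Rem}=\mathbb E\left[(1-\pi)\frac{\rho(\widetilde H-H)^2}{H}\right]+\mathbb E[(1-\pi)(\rho-1)(\widetilde H-H)].$$

Let $\mathcal D$ be the first term, which is comparable to $\|\widetilde H-H\|^2$. The Cauchy–Schwarz inequality gives the first bound in (16). The second holds because the score is Lipschitz in $(\rho,\widetilde H)$.

*Case (E).* Write the prior density as $\omega\{(\gamma,L]\}$, where $\omega$ is a finite positive measure. We have $m_\gamma=\partial_\gamma\log M_\gamma$ and $\dot m_\gamma=\partial_\gamma(e^{\gamma y}/M_\gamma)$. Integrating in $\gamma$ gives

$$V(\widetilde P)-V(P)=\int(W_\Gamma-W_0)\,\omega(d\Gamma),$$

where

$$W_\Gamma=Rw\frac{e^{\Gamma Y}}{M_\Gamma}(u_\Gamma-1)-(1-R)\log u_\Gamma.$$

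Since $\mathbb E[W_\Gamma]=D(\Gamma)$, we obtain $\mathrm{Rem}=\int\{D(\Gamma)-D(0)\}\,\omega(d\Gamma)$. A uniform prior gives (7).

All $u_\Gamma$ lie in a fixed compact subset of $(0,\infty)$, on which $u-1-\log u$ is comparable to $(u-1)^2$. Hence $\|W_\Gamma\|^2\le CD(\Gamma)$. Also $D(0)\le C\epsilon^2$, because $u_0=\rho$. Taking $\mathcal D=\int D\,d\omega$ gives (16).

*Case (S).* Let $\mathcal D$ be $1-p_0$ times its value for $\nu_1$. Put $B(\gamma)=M_\gamma-\widetilde M_\gamma$, so that $B'(0)=F_Xy-\widetilde F_Xy$. At $\gamma=0$, the bias is $\mathbb E[(1-\pi)(\rho-1)B'(0)]$, and the score error has norm at most $C\{\epsilon+\|B'(0)\|\}$. Since $\mathcal D+\epsilon^2$ is bounded, it suffices to show

$$\|B'(0)\|\le C(\mathcal D+\epsilon^2)^{\beta/2}. \tag{17}$$

Let $\tau^2=\int_JB(\gamma)^2d\gamma$. On $J$, the measure $\omega$ dominates a positive multiple of Lebesgue measure. Also $|B(\gamma)|\le C(|u_\gamma-1|+|\rho-1|)$. Therefore $\mathbb E[\tau^2]\le C(\mathcal D+\epsilon^2)$.

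There is $C_0>0$ such that every polynomial $p$ of degree at most $d$, with $d\ge1$, satisfies

$$|p'(0)|\le e^{C_0d}\Big(\int_Jp^2\Big)^{1/2}.$$

This follows by expanding $p$ in the orthonormal Legendre polynomials of $J$, whose derivatives at a fixed point grow at most geometrically.

All derivatives of $B$ are bounded by $e^L$ on $[0,L]$. Its Taylor polynomial of degree $d$ at zero thus has error at most $e^LL^{d+1}/(d+1)!$ there. With $C_1=C_0/(1-\beta)$, this error is at most $Ce^{-C_1d}$, so

$$|B'(0)|\le e^{C_0d}(\tau+Ce^{-C_1d}).$$

For $0<\tau<1$, choosing $d=\lceil C_1^{-1}\log(1/\tau)\rceil$ gives $|B'(0)|\le C\tau^\beta$. The same bound holds for $\tau\ge1$ because $|B'(0)|\le1$, and for $\tau=0$ by analyticity. Jensen's inequality gives (17).

Finally, integration by parts bounds $|\widetilde H-H|$ and $|\widetilde M_\gamma-M_\gamma|$ by $C\sup_y|\widetilde F_X(y)-F_X(y)|$. This proves the last assertion. □

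**Proof of Theorem 3.** Let $\widehat{\mathcal D}$ be the average of $\mathcal D(\widehat P^{(-k)},P)$ over folds. Each term is at most $K\widehat{\mathcal D}$. Put $E_k=V(\widehat P^{(-k)})-V(P)$.

Conditionally on the training data, Chebyshev's inequality shows that the mean of $E_k$ over fold $k$ is

$$\mathrm{Rem}(\widehat P^{(-k)},P)+O_P(1)\,n^{-1/2}\|E_k\|.$$

Similarly, Markov's inequality shows that its root mean square over the fold is $O_P(1)\|E_k\|$. Since $\widehat\sigma$ is a seminorm of the vector of scores, it differs from its oracle version by $O_P(1)\max_k\|E_k\|$. These statements require no independence between folds. By (16),

$$|\widehat U-U^*-\widehat{\mathcal D}|\le O_P(1)\,(\widehat\epsilon+n^{-1/2})(\widehat{\mathcal D}+\widehat\epsilon^{\,2})^{\beta/2}.$$

Young's inequality bounds the right side by

$$\tfrac12(\widehat{\mathcal D}+\widehat\epsilon^{\,2})+O_P(1)\,(\widehat\epsilon+n^{-1/2})^{2/(2-\beta)}.$$

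In case (S), choose $\beta\in(0,1)$ with $\beta>2-4r$. In all three cases,

$$|\widehat U-U^*-\widehat{\mathcal D}|\le\tfrac12\widehat{\mathcal D}+o_P(n^{-1/2}). \tag{18}$$

Thus $\widehat U\ge U^*-o_P(n^{-1/2})$. The oracle scores are uniformly bounded, with variance bounded below. The central limit theorem for triangular arrays and consistency of their sample variance give the coverage claim.

Under the additional condition on $\widehat F$, Lemma 2 gives $\widehat{\mathcal D}=o_P(n^{-1/2})$. Then (18) gives equivalence to the oracle. For the ACE, (16) holds for the summed score, with the sum of the two values of $\mathcal D$ and the smaller $\beta$, so the same proof applies. □

## APPENDIX D: PROOF OF THEOREM 4

**A common construction.** Let $f_x(y)$ be measurable, with $F_xf_x=0$ and $|f_x|\le1$. For $0\le\theta\le1/2$ and $0\le e\le\min(\epsilon_n,\kappa)$, define $P_+$ and $P_-$ by

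$$\pi_\pm=(1\mp e)\pi,\qquad F_{x,\pm}=\left(1\pm\frac{\theta f_x}{1\mp e}\right)F_x.$$

Leave the covariate distribution and the other arm's outcome distributions unchanged. Then $P=(P_++P_-)/2$. The average $\bar\psi=\{\psi(P_+)+\psi(P_-)\}/2$ satisfies

$$\bar\psi-\psi(P)=\frac12\sum_\pm\mathbb E\big[(1-\pi_\pm)\{\Psi(F_{X,\pm})-\Psi(F_X)\}\big]. \tag{19}$$

Partition the covariate space into $N$ cells of equal probability, and give them independent uniform signs. Let $P_\xi\in\mathcal P(\epsilon_n)$ follow $P_+$ or $P_-$ on each cell, according to its sign.

When the observations occupy distinct cells, their conditional law after averaging over the signs equals that under $P$. Hence the mixture of the laws $P_\xi^n$ is within total variation distance $n^2/N$ of $P^n$. Also, $\psi(P_\xi)$ is a sum of $N$ independent terms in $[0,1/N]$, and has mean $\bar\psi$.

Fix $n$ and $d<\bar\psi$. Letting $N\to\infty$ gives

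$$P(U_n\ge d)\ge\inf_{P'\in\mathcal P(\epsilon_n)}P'\{U_n\ge\psi(P')\}.$$

Letting $d\uparrow\bar\psi$ gives the same inequality at $d=\bar\psi$. It remains to bound (19) below.

**Part (a).** Take $e=0$. By (8), the second derivative in (3) is continuous in $f\in L_2(F)$. Wherever (3) fails at $F_x$, it therefore fails for some $f_x=p-F_xp$, where $p$ is a polynomial with rational coefficients and $|p|\le1/2$ on $[0,1]$. For a small rational $\theta$,

$$\Psi(F_{x,+})+\Psi(F_{x,-})>2\Psi(F_x).$$

There are countably many pairs $(p,\theta)$, so one pair works on a set of $x$ with positive probability. Set $f_x=0$ elsewhere. Then (19) is a positive constant.

**Part (b).** Write $q_x=q\{\cdot,h(F_x)\}$. Let $f_x$ be the residual from projecting $yq_x$ onto the span of $1$ and $q_x$ in $L_2(F_x)$, scaled by a positive measurable factor so that $|f_x|\le1$.

If $F_x$ has full support and this residual vanishes, then $(b-y)q_x$ is constant for some $b$. The constant is nonzero because $q_x$ is continuous with mean one. So the hypothesis gives $\mathbb E[F_X(f_Xyq_X)]>0$.

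Since $F_x(f_xq_x)=0$, the perturbation leaves the normalizer unchanged, and $m$ is affine along it. We also have

$$\frac12\left\{\frac{1-\pi_+}{1-e}-\frac{1-\pi_-}{1+e}\right\}=\frac e{1-e^2}. \tag{20}$$

For large $n$, take $e=\epsilon_n$ and $\theta=1/2$. Then (19) is at least $\epsilon_n\mathbb E[F_X(f_Xyq_X)]/2$.

**Part (c).** Take $f_x=y-F_xy$, and let $G$ be the tilted distribution at $F_x$. Each tilt in (H), (E) and (S) is proportional to a fixed function of $y$. Hence, for $|\delta|\le1/2$,

$$m\{(1+\delta f_x)F_x\}-m(F_x)=\frac{\delta\,\mathrm{Var}_G(y)}{1+\delta\,Gf_x}\ge(\delta-2\delta^2)\mathrm{Var}_G(y).$$

Let $\bar v>0$ be the average of $\mathrm{Var}_G(y)$ over $X$ and the prior. For large $n$, take $e=\epsilon_n$ and $\theta=e/16$. By (20), expression (19) is at least $(\theta e-8\theta^2)\bar v=\epsilon_n^2\bar v/32$. □

## REFERENCES

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

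Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14, 3487–3524.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association*, 118, 2645–2657.

Dorn, J., Guo, K. and Kallus, N. (2021). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449.

Franks, A., D'Amour, A. and Feller, A. (2020). Flexible sensitivity analysis for observational studies without observable implications. *Journal of the American Statistical Association*, 115, 1730–1746.

Goovaerts, M. J., Kaas, R., Laeven, R. J. A. and Tang, Q. (2004). A comonotonic image of independence for additive risk measures. *Insurance: Mathematics and Economics*, 35, 581–594.

Ji, W., Lei, L. and Spector, A. (2026). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, version of August 2026.

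Jin, Y., Ren, Z. and Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models: a distributional robustness perspective. arXiv:2203.04373.

Kolotilin, A., Corrao, R. and Wolitzky, A. (2023). Persuasion and matching: optimal productive transport. arXiv:2311.02889.

Nabi, R., Bonvini, M., Kennedy, E. H., Huang, M.-Y., Smid, M. and Scharfstein, D. O. (2024). Semiparametric sensitivity analysis: unmeasured confounding in observational studies. *Biometrics*, 80, ujae106.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, 75, 237–249.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Robins, J. M., Rotnitzky, A. and Scharfstein, D. O. (2000). Sensitivity analysis for selection bias and unmeasured confounding in missing data and causal inference models. In: *Statistical Models in Epidemiology, the Environment, and Clinical Trials*, 1–94. New York: Springer.

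Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika*, 108, 231–238.

Scharfstein, D. O., Daniels, M. J. and Robins, J. M. (2003). Incorporating prior beliefs about selection bias into the analysis of randomized trials with missing outcomes. *Biostatistics*, 4, 495–512.

Tan, Z. (2022). Model-assisted sensitivity analysis for treatment effects under unmeasured confounding via regularized calibrated estimation. arXiv:2209.11383.

Zhang, L. and Janson, L. (2020). Floodgate: inference for model-free variable importance. arXiv:2007.01283.
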